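# Semantic entropy under partial agreement: the optimal number of answers and judge calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for semantic entropy with a noisy judge assume that two texts either have the same meaning or do not. We remove this assumption. Agreement is an arbitrary positive semidefinite kernel of rank at most $K$, the target is the entropy of its spectrum, and a judge of strength $\Delta$ returns one noisy binary verdict per ordered pair of texts. We prove that error $\varepsilon$ requires

$$\Theta\!\left(\frac{K^2}{\Delta^2\varepsilon^2\log^4K}\right)\text{ answers}\qquad\text{and}\qquad\Theta\!\left(\frac{K^4}{\Delta^4\varepsilon^4\log^8K}\right)\text{ judge calls.}$$

One estimator, computed from the eigenvalues of the unsymmetrized verdict matrix, attains both orders. It needs no clustering, no eigenvalue gap and no knowledge of $K$. The lower bound on calls holds for every procedure, even with unlimited answers, unlimited computation and adaptively chosen comparisons. We also determine the value of repeated calls and the minimax rate for power-law spectra.

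## 1 Introduction

A language model that answers the same question several times produces texts that differ in wording and sometimes in content. Semantic entropy measures the second kind of variation (Kuhn et al., 2023). Meanings are not observed, so another model, the judge, compares the answers in pairs. The judge makes mistakes, and calling it is the main cost of the procedure.

Liu (2025) modeled the verdicts as a stochastic block model and analyzed a spectral clustering estimator. With $K$ known clusters and $n$ answers, the error bound obtained there is of order at least $K^2\sqrt{\log n/n}$. That paper asks how fast $K$ may grow, and it names one limitation: texts can agree on some points and disagree on others. Later work finds minimax rates for weak and heterogeneous judges (Yu and Liu, 2026a,b; Liu et al., 2026), still for finitely many disjoint meanings. Work on noisy clustering queries (Mazumdar and Saha, 2017) and on low-degree tests of community structure (Rush et al., 2022) also assumes disjoint groups.

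A measure that allows partial agreement is already in use. It is the von Neumann entropy of a similarity kernel, which underlies kernel language entropy (Nikitin et al., 2024) and the Vendi score (Friedman and Dieng, 2023). Its convergence has been studied when the kernel is evaluated exactly (Bach, 2022; Ospanov and Farnia, 2025). For noisy matrices, the closest work is by Thépaut and Verzelen (2021). They estimate Schatten norms of a fully observed matrix, and gain a logarithmic factor by polynomial approximation under Gaussian noise and a bound on the operator norm. None of these results determines what the entropy costs when agreement is graded and the judge is noisy.

We determine this cost up to constant factors, with three consequences.

- Comparing all pairs of answers is optimal. No adaptive choice of comparisons saves more than a constant factor.
- For a fixed judge, uniformly consistent estimation is possible exactly when $K=o(\sqrt n\log^2n)$.
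- Partial agreement is intrinsically harder than equivalence. Up to logarithms it requires $K^4$ calls, whereas $K^2$ suffice for $K$ disjoint meanings.

The upper bound rests on the fact that a regularized log-determinant of the verdict matrix has bounded error, however large the leading eigenvalues are. The lower bound rests on a new inequality for adaptive procedures. The probability of any outcome, viewed as a function of the weight of one proposition, stays bounded on a complex disk of radius of order $m^{-1/4}$, where $m$ is the number of calls.

## 2 Semantic spectral entropy under partial agreement

### 2.1 Semantic entropy

Let $t_1,t_2,\dots$ be independent texts with a common distribution. An *agreement kernel* is a function

$$\kappa(s,t)=\langle x(s),x(t)\rangle\in[0,1],$$

where $x(t)$ is a unit vector in a separable real Hilbert space. Both the distribution and the kernel are unknown. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma=\mathbb E[x(t)x(t)^\top]$. They sum to one, and the semantic entropy is

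$$\mathcal E=-\sum_j\lambda_j\log\lambda_j .$$

We write $\mathcal M_K$ for the class of models in which $\Sigma$ has rank at most $K$.

If $\kappa$ is the indicator of an equivalence relation, the $\lambda_j$ are the class probabilities and $\mathcal E$ is the usual semantic entropy. For a graded example, let texts be nonempty subsets of $K$ propositions and put $\kappa(s,t)=|s\cap t|/\sqrt{|s||t|}$. The rank is at most $K$, although there can be $2^K-1$ meanings.

A call to the judge on an ordered pair $(i,j)$, $i\ne j$, returns a verdict with law

$$\operatorname{Bernoulli}\big(q+\Delta\,\kappa(t_i,t_j)\big),\qquad \Delta=p-q>0 .$$

Calls are independent given the texts, and $p,q$ are known. Thus full agreement is accepted with probability $p$, and no agreement with probability $q$. As in Algorithm 1 of Liu (2025), $(i,j)$ and $(j,i)$ are separate calls.

An *$(n,m,r)$-procedure* draws $n\le\infty$ answers and makes at most $m$ calls, at most $r$ of them on any ordered pair. It sees only the verdicts. Each call may depend on earlier verdicts and on private randomness. The basic case $r=1$ describes a judge that would repeat its verdict if given the same prompt again.

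For $n$ texts, let $G=(\kappa(t_i,t_j))_{i,j\le n}$ and let $\bar\lambda_j$ be the eigenvalues of $G/n$. The empirical entropy is $\bar{\mathcal E}=-\sum_j\bar\lambda_j\log\bar\lambda_j$.

### 2.2 Log-determinants

Define

$$\bar\psi(z)=\log\det(I+zG/n)=\sum_j\log(1+z\bar\lambda_j)\in[\log(1+z),\,z].$$

Integration by parts gives

$$-\lambda\log\lambda=\int_0^\infty\frac{\log(1+z\lambda)-\lambda\log(1+z)}{z^2}\,dz .$$

Summing over eigenvalues gives a form of the representation of Jozsa and Mitchison (2015), which Yu and Liu (2026a) also use. Splitting the integral at $z_0>0$, we obtain

$$\bar{\mathcal E}=\int_0^{z_0}\frac{\bar\psi(z)-\log(1+z)}{z^2}\,dz+\frac1{z_0}\Big(\sum_jh(z_0\bar\lambda_j)-h(z_0)\Big),\tag{1}$$

where

$$h(u)=\int_1^\infty\frac{\log(1+su)}{s^2}\,ds=\log(1+u)+u\log(1+1/u).$$

The verdicts determine $\bar\psi(z)$ accurately only up to a cutoff $z_0$. The next lemma expresses the second part of (1) through values below the cutoff.

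**Lemma 2.1.** *There is an absolute constant $C_0$ with the following property. For every integer $D\ge2$ there are explicit nodes $s_0,\dots,s_{2D}\in(0,1]$ and weights $b_0,\dots,b_{2D}$ such that $A_D:=2+\sum_j|b_j|\le C_0^D$ and, for all $u>0$,*

$$\Big|h(u)-\sum_jb_j\log(1+s_ju)\Big|\le2u\log\Big(1+\frac2{D^2u}\Big).$$

The construction is in Appendix B.1.

### 2.3 Full algorithm and implementation

**Algorithm 1.** The input is $n\ge2$ texts and the parameters $p,q,r$.

1. Call the judge $r$ times on every ordered pair, and let $E_{ij}$ be the average verdict. Set $Y_{ij}=(E_{ij}-q)/\Delta$ for $i\ne j$, and $Y_{ii}=1$.
2. Set $z_0=\min\{n,\ \Delta\sqrt{rn}/16\}$. Let $\hat\psi(z)$ be $\log|\det(I+zY/n)|$ clipped to $[\log(1+z),z]$.
3. For $D=2,\dots,D_{\max}:=2+\lceil\log n\rceil$, use the nodes and weights of Lemma 2.1 to compute
$$\hat{\mathcal E}_D=\int_0^{z_0}\frac{\hat\psi(z)-\log(1+z)}{z^2}\,dz+\frac1{z_0}\Big(\sum_jb_j\hat\psi(s_jz_0)-h(z_0)\Big).$$
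4. Let $I_D$ be the closed interval with center $\hat{\mathcal E}_D$ and half-width $\omega_D=2^DA_D^2/z_0$. Starting from $\hat{\mathcal E}_2$, project successively onto $I_3,\dots,I_{D_{\max}}$, and finally onto $[0,\log n]$. Output the result $\hat{\mathcal E}$.

All calls can be made in parallel. The complex eigenvalues of $Y$ determine $\hat\psi$, so the remaining work is one eigenvalue computation and one-dimensional integration. The matrix $Y$ must not be symmetrized, because the independence of $Y_{ij}$ and $Y_{ji}$ is what makes its determinant unbiased. Chen et al. (2021) observed a related benefit of asymmetry for leading eigenvalues.

### 2.4 Unknown $K$

Increasing $D$ lowers the bias and raises the noise, and the best choice is of order $\log K$. Step 4, a variant of Lepski's method, makes this choice from the data. The algorithm never estimates $K$.

## 3 Theoretical results

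We first condition on the texts, then include the error from sampling them, and finally show that no procedure does better. The constants in Sections 3.1 and 3.2 are absolute. Put

$$B(\delta)=\sum_j\lambda_j\log(1+\delta/\lambda_j),$$

and define $\bar B(\delta)$ in the same way from the $\bar\lambda_j$. Both are increasing in $\delta$, and both are at most $K\delta$ on $\mathcal M_K$.

### 3.1 Performance on a fixed set of texts

**Lemma 3.1.** *For any fixed texts and $0<z\le z_0$,*

$$\mathbb E\big(\hat\psi(z)-\bar\psi(z)\big)^2\le(z/z_0)^3 .$$

The proof, in Appendix B.2, uses the orthogonality of the minors of a matrix with independent centered entries, as in Bordenave et al. (2022). A harmonic function argument then passes from the determinant to its logarithm.

**Theorem 3.2.** *There is an absolute constant $C_1$ such that, for any fixed texts and every integer $D\ge2$,*

$$\mathbb E|\hat{\mathcal E}-\bar{\mathcal E}|\le2\bar B\Big(\frac2{D^2z_0}\Big)+\frac{C_1^D}{z_0}.$$

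The proof is in Appendix B.3.

### 3.2 Performance under a generative model

**Lemma 3.3.** *Suppose that $\mathcal E<\infty$ and that $\Sigma$ has rank at most $K\le\infty$. Then $\mathbb E\bar B(\delta)\le B(\delta)$ for every $\delta>0$, and*

$$\mathbb E|\bar{\mathcal E}-\mathcal E|\le3B(1/n)+\frac{\min\{\log(eK),\log(n+1)\}}{\sqrt n}.$$

This is a plug-in bound of the kind studied by Bach (2022). We prove it in Appendix B.4.

**Theorem 3.4.** *Under the conditions of Lemma 3.3, for every integer $D\ge2$,*

$$\mathbb E|\hat{\mathcal E}-\mathcal E|\le2B\Big(\frac2{D^2z_0}\Big)+\frac{C_1^D}{z_0}+3B(1/n)+\frac{\min\{\log(eK),\log(n+1)\}}{\sqrt n}.\tag{2}$$

*In particular, for $3\le K<\infty$,*

$$\sup_{\mathcal M_K}\mathbb E|\hat{\mathcal E}-\mathcal E|\le C\left(\frac K{\Delta\sqrt{rn}\,\log^2K}+\frac Kn+\frac{\log K}{\sqrt n}\right).\tag{3}$$

*Proof.* Theorem 3.2 and Lemma 3.3 give (2). For (3), take $D=\max\{2,\lfloor\log K/(2\log C_1)\rfloor\}$, so that $D\asymp\log K$ and $C_1^D\lesssim\sqrt K$. Since $B(\delta)\le K\delta$, the first two terms of (2) are $O(K/(z_0\log^2K))$. Finally, $1/z_0\le1/n+16/(\Delta\sqrt{rn})$. ∎

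### 3.3 Limits of adaptive procedures

Consider an auxiliary *sign experiment*. Answer $i$ carries a hidden uniform sign $v_i$, independently of the others. A call on $(i,j)$ returns a sign with mean $\theta v_iv_j$, independently given the hidden signs. Here $\theta\in[-1,1]$.

**Theorem 3.5.** *Fix an $(\infty,m,r)$-procedure for the sign experiment and an event determined by its output. The probability of the event is a polynomial $P(\theta)$ with $P'(0)=0$, and*

$$|P(\theta)|\le2\qquad\text{for all complex }\theta\text{ with }|\theta|\le\frac1{16(rm)^{1/4}}.$$

The proof is in Appendix B.5. For a design fixed in advance, a second moment calculation would suffice. Adaptivity destroys the orthogonality which that calculation needs. We instead follow the sixth powers of all Fourier coefficients of the likelihood, each divided by a weighted count of subgraphs of the query graph.

For the rest of the paper, assume $c_0\le p\le1-c_0$ for some $c_0>0$. Constants may now depend on $c_0$. No further condition on $q\in[0,p)$ is needed.

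**Theorem 3.6.** *For $K\ge3$ and $m,r\ge1$, the output $\tilde{\mathcal E}$ of every $(\infty,m,r)$-procedure satisfies*

$$\sup_{\mathcal M_K}\mathbb E|\tilde{\mathcal E}-\mathcal E|\ge c\min\left\{1,\ \frac K{\Delta(rm)^{1/4}\log^2K}\right\}.$$

Section 4 describes the hard models, and Appendix B.6 completes the proof.

We can now state the main result. For given $r$, consider the procedures whose mean absolute error is at most $\varepsilon$ throughout $\mathcal M_K$. Let $n^*$ be the least number of answers, and $m^*$ the least number of calls, among these procedures. The two minima are taken separately.

**Theorem 3.7.** *There is $\varepsilon_0>0$ such that, for all $K\ge3$, $0<\varepsilon\le\varepsilon_0$ and $1\le r\le\max\{1,K/\log^4K\}$,*

$$n^*\asymp\frac{K^2}{r\Delta^2\varepsilon^2\log^4K},\qquad m^*\asymp\frac{K^4}{r\Delta^4\varepsilon^4\log^8K}.$$

*Algorithm 1 attains both orders simultaneously.*

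*Proof.* Run Algorithm 1 with $n=\lceil C'K^2/(r\Delta^2\varepsilon^2\log^4K)\rceil$. Since $r\log^4K\le5K$, we have $n\ge C'K/(5\varepsilon^2)$. For large $C'$, the right side of (3) is therefore at most $\varepsilon$. The algorithm makes fewer than $rn^2$ calls.

Conversely, take $\varepsilon_0$ below the constant $c$ of Theorem 3.6. That theorem gives the lower bound on $m^*$. A procedure with $n$ answers makes at most $rn^2$ calls, which gives the lower bound on $n^*$. ∎

**Remark.** When the judge's errors are fresh on each call, repetition is more useful than new answers. In the stated range, allowing $r$ calls per pair divides both costs by $r$.

### 3.4 Discussion on $K$

Fix the judge and take $r=1$. By (3) and Theorem 3.6, uniformly consistent estimation on $\mathcal M_K$ from $n$ answers is possible if and only if $K/\log^2K=o(\sqrt n)$. This is equivalent to

$$K=o(\sqrt n\,\log^2n).$$

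The same algorithm also handles infinite rank.

**Corollary 3.8.** *Fix the judge and take $r=1$.*

*(a) For every model with $\mathcal E<\infty$, Algorithm 1 satisfies $\mathbb E|\hat{\mathcal E}-\mathcal E|\to0$ as $n\to\infty$.*

*(b) Fix $\alpha>1$. Over models with $\lambda_j\le j^{-\alpha}$ for all $j$, the minimax mean absolute error of $(\infty,m,1)$-procedures is of order*

$$\big(m^{1/4}\log^2m\big)^{-(1-1/\alpha)}$$

*as $m\to\infty$. Algorithm 1 with $n=\lfloor\sqrt m\rfloor$ attains this rate without knowing $\alpha$.*

The proof is in Appendix B.7.

**Remark (comparison with equivalence).** For $K$ disjoint meanings and fixed $\Delta,\varepsilon$, only $O(K^2\log^6K)$ calls are needed. This follows from the standard least squares argument (Gao et al., 2015), as follows.

Let $\hat G$ be the matrix closest to $Y$ in Frobenius norm among the at most $K^n$ equivalence matrices with at most $K$ classes. The sub-Gaussian maximal inequality gives $\mathbb E\|\hat G-G\|_F\lesssim\sqrt{n\log K}/\Delta$. By the Hoffman–Wielandt inequality, the $\ell_1$ distance $d$ between the sorted class frequencies satisfies $\mathbb Ed\lesssim\sqrt{K\log K/n}/\Delta$. The two entropies differ by at most $2d\log K+\sqrt d$ (Cover and Thomas, 2006, Theorem 17.3.3). With Lemma 3.3, $n=O(K\log^3K)$ answers suffice.

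Hence the exponent $4$ in Theorem 3.7 is caused by partial agreement.

## 4 Texts made of elementary propositions

Liu (2025) simulates texts as lists of logically unrelated propositions, such as a person's hobbies. Texts of this kind are already the hardest case.

Let a text be uniform on $\{-1,1\}^\ell$, recording which of $\ell$ propositions it asserts. Give proposition $a$ a weight $\mu_a\ge0$, with total weight $w\le1/2$, and set

$$\kappa(s,t)=1-2\sum_a\mu_a\mathbf 1\{s_a\ne t_a\}=1-w+\sum_a\mu_as_at_a .\tag{4}$$

This is an agreement kernel with $x(t)=(\sqrt{1-w},\sqrt{\mu_1}\,t_1,\dots,\sqrt{\mu_\ell}\,t_\ell)$, where subscripts now denote coordinates. Thus $\Sigma=\operatorname{diag}(1-w,\mu_1,\dots,\mu_\ell)$.

We want to change one weight at a time, so we allow the weights to vary independently of $w$. Put

$$\gamma=\frac{\min\{p,1-p\}}4,\qquad\Lambda=\frac\gamma{16\Delta(rm)^{1/4}},$$

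and fix $w\in[0,\gamma]$. Call $\mu\in[0,\infty)^\ell$ *admissible* if $\sum_a\mu_a\le\gamma$. For admissible $\mu$, let a call on texts $(s,t)$ succeed with probability

$$p-\Delta w+\Delta\sum_a\mu_as_at_a\in[p-2\gamma,\ p+\gamma].\tag{5}$$

When $\sum_a\mu_a=w$, this is our judge applied to (4).

**Lemma 4.1.** *Fix an $(\infty,m,r)$-procedure and an event determined by its output, and let $\Phi(\mu)$ be the probability of the event under (5). Fix all weights except $\mu_a$. Then, on the admissible range,*

$$\Phi(\mu)=\sum_{j\ge0}\phi_j(\mu_a/\Lambda)^j,\qquad\text{with }|\phi_j|\le2\text{ and }\phi_1=0 .$$

*Proof.* We simulate (5) from the sign experiment with $\theta=\Delta\mu_a/\gamma\le1$. The hidden sign of each answer plays the role of proposition $a$, and the simulator draws the other propositions itself. When a call returns $X$, the simulator reports a verdict with success probability

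$$p-\Delta w+\Delta\sum_{b\ne a}\mu_bs_bt_b+\gamma X .$$

This number lies in $[0,1]$, and its mean given the texts is (5). The simulator does not depend on $\mu_a$. Theorem 3.5 and Cauchy's coefficient estimate give the claim. ∎

So a procedure sees the distribution of one weight almost entirely through its first few moments. The entropy is not determined by those moments, and this yields Theorem 3.6.

## 5 Discussion

Semantic entropy can be estimated from a weak binary judge even when the texts do not fall into classes. In the ranges covered by Theorem 3.7, the verdicts resolve the spectrum of agreement down to a scale of order $1/(\Delta(rm)^{1/4}\log^2K)$, and each of the $K$ eigenvalues can contribute that much error. The cost in calls scales as $\Delta^{-4}$, so improving the judge has a large effect. Choosing the comparisons adaptively cannot improve the worst-case order.

## A Limitations

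The judge must be calibrated, and its acceptance probability must be affine in a positive semidefinite kernel. Some calibration is unavoidable, since a positive $q$ cannot be distinguished from a component of agreement shared by all texts.

The upper bound uses independent verdicts for the two orders of a pair. The lower bound also covers a single verdict per unordered pair, but we do not prove a matching upper bound in that case. We do not determine the cost for unlimited repetition or for procedures that read the texts directly. The constants in Algorithm 1 are large, and we report no experiments.

## B Proofs

### B.1 Proof of Lemma 2.1

Put $v=u/(1+u)$ and $\tau=D^2/2$. Then $h(u)=\log(1+u)+f(v)$, where

$$f(v)=\frac{v\log(1/v)}{1-v}=\int_0^\infty\frac{v\,ds}{(1+s)(1+sv)}\in[0,1].$$

**Approximation by a polynomial.** Let $T_D$ be the Chebyshev polynomial and define

$$Q(v)=\int_0^\infty\frac v{(1+s)(1+sv)}\left(1-\frac{T_D(1-2v)}{T_D(1+2/s)}\right)ds .$$

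The bracket vanishes at $v=-1/s$, so the integrand is a polynomial in $v$ of degree at most $D$. For $v\in[0,1]$ the bracket lies in $[0,2]$. Hence $Q(v)=\sum_{k=1}^Da_kv^k$ is a polynomial with $|Q|\le2$ on $[0,1]$.

All Taylor coefficients of $T_D$ at $1$ are nonnegative. So for $y\ge0$,

$$T_D(1+y)\ge1+D^2y+\tfrac16D^2(D^2-1)y^2\ge(1+D^2y/4)^2 .$$

Thus $T_D(1+2/s)\ge(1+\tau/s)^2$, and

$$|f(v)-Q(v)|\le\int_0^\infty\frac{\min\{sv,1\}}{(s+\tau)^2}\,ds=v\log\Big(1+\frac1{\tau v}\Big).\tag{6}$$

**From powers to logarithms.** Let $\sum_kL_{jk}y^k=\prod_{i\ne j}(My-i)/(j-i)$ be the Lagrange polynomials for the nodes $j/M$, $0\le j\le M$. Then

$$\sum_{j,k}|L_{jk}|\le\sum_j\frac{(2M)^M}{j!(M-j)!}\le(4e)^M\le11^M .$$

Taking $M=D$ and interpolating $Q$ shows that $\sum_k|a_k|\le2\cdot11^D$.

Now take $M=2D$ and $\beta=10^{-4}$, and set

$$s_j=1-\beta j/M,\qquad d_j=-\sum_{k=1}^Dka_k\beta^{-k}L_{jk}.$$

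The Lagrange polynomials sum to $1$, so $\sum_jd_j=0$. Also $\sum_j|d_j|\le2D\,11^{3D}\beta^{-D}$.

Let $P_v(y)=-\sum_{k=1}^M(\beta vy)^k/k$. Interpolation gives $\sum_jd_jP_v(j/M)=Q(v)$. Moreover $|\log(1-\beta vy)-P_v(y)|\le\beta^Mv$ for $y\in[0,1]$, and

$$\log(1-\beta vj/M)=\log(1+s_ju)-\log(1+u).$$

It follows that

$$\Big|Q(v)-\sum_jd_j\log(1+s_ju)\Big|\le2D(11^3\beta)^Dv\le\frac v{1+\tau}\le v\log\Big(1+\frac1{\tau v}\Big).\tag{7}$$

Set $b_j=d_j+\mathbf 1\{j=0\}$, and recall that $s_0=1$. Add (6) and (7). Since $v\le u$ and $v\log(1+1/(\tau v))$ is increasing, the lemma follows. ∎

### B.2 Proof of Lemma 3.1

Let $W=Y-G$ and $\sigma=1/(2\Delta\sqrt r)$. The diagonal of $W$ is zero. Its other entries are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. By definition, $z_0\le n$ and $z_0\le\sqrt n/(32\sigma)$.

Put $H=(I+zG/n)^{-1}$, so that $\|H\|\le1$, and let

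$$F(\zeta)=\det\big(I+\zeta(z/n)HW\big).$$

Then $\log|F(1)|=\log|\det(I+zY/n)|-\bar\psi(z)$.

**Second moment.** Expanding in principal minors and applying the Cauchy–Binet formula gives

$$F(\zeta)=1+\sum_{k\ge1}(\zeta z/n)^k\sum_{|S|=|T|=k}\det H_{T,S}\,\det W_{S,T}.$$

Distinct triples $(S,T,\pi)$, with $\pi:S\to T$ a bijection, give distinct multilinear monomials $\prod_{i\in S}W_{i,\pi(i)}$. These monomials are orthogonal, and each has second moment at most $\sigma^{2k}$. Also

$$\sum_{S,T}(\det H_{T,S})^2=\sum_T\det(H^2)_{T,T}\le\binom nk .$$

Take $|\zeta|=2$ and put $a=4\sigma^2z^2/n\le(z/z_0)^2/256$. The terms of order $k$ contribute at most $(a/n)^kk!\binom nk\le a^k$ to $\mathbb E|F(\zeta)-1|^2$.

For $k=1$, only off-diagonal entries of $H$ occur. Their squares sum to at most

$$\|I-H\|_F^2=\sum_j\Big(\frac{z\bar\lambda_j}{1+z\bar\lambda_j}\Big)^2\le z .$$

Therefore

$$\mathbb E|F(\zeta)-1|^2\le\frac{az}n+2a^2\le\frac1{200}(z/z_0)^3 .\tag{8}$$

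**Taking the logarithm.** Let $\Omega=\{\|W\|\le8\sigma\sqrt n\}$. A union bound over two $1/4$-nets of the sphere, each of size at most $9^n$, gives $\mathbb P(\Omega^c)\le81^ne^{-8n}\le e^{-3n}$.

On $\Omega$ we have $\|(z/n)HW\|\le1/4$. So $\log|F|$ is harmonic on $|\zeta|<4$ and vanishes at $0$. The Poisson kernel of the circle $|\zeta|=2$ at the point $1$ is at most $3$. Writing $\operatorname{av}$ for the average over this circle, and using $\operatorname{av}\log|F|=0$, we get

$$\big|\log|F(1)|\big|\le3\operatorname{av}\big|\log|F|\big|=6\operatorname{av}\log^+|F|\le6\operatorname{av}|F-1| .$$

Clipping cannot increase the error. By (8), the event $\Omega$ thus contributes at most $\frac{36}{200}(z/z_0)^3$ to the mean squared error.

On $\Omega^c$, the clipped error is at most $z-\log(1+z)\le z^{3/2}$. This contributes at most $z^3e^{-3n}\le e^{-3}(z/z_0)^3$, since $z_0\le n$. The two contributions sum to less than $(z/z_0)^3$. ∎

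### B.3 Proof of Theorem 3.2

Put $\delta_D=2/(D^2z_0)$. Let $\xi_D$ be the difference between $\hat{\mathcal E}_D$ and the same expression with $\bar\psi$ in place of $\hat\psi$. By (1) and Lemma 2.1,

$$|\hat{\mathcal E}_D-\bar{\mathcal E}|\le2\bar B(\delta_D)+|\xi_D| .$$

By Lemma 3.1 and Minkowski's inequality,

$$(\mathbb E\xi_D^2)^{1/2}\le\int_0^{z_0}\frac{(z/z_0)^{3/2}}{z^2}\,dz+\frac{\sum_j|b_j|}{z_0}=\frac{A_D}{z_0}.$$

Consequently $\mathbb E(|\xi_D|-\omega_D)_+\le\mathbb E\xi_D^2/\omega_D\le2^{-D}/z_0$.

Fix $D\le D_{\max}$. After stage $D$ of Step 4, the current value lies in $I_D$. Projecting a point $y$ onto an interval $I$ gives a point within $\max\{|y-\bar{\mathcal E}|,\operatorname{dist}(\bar{\mathcal E},I)\}$ of $\bar{\mathcal E}$. Since $\bar B(\delta_J)$ decreases in $J$ and $\bar{\mathcal E}\in[0,\log n]$,

$$|\hat{\mathcal E}-\bar{\mathcal E}|\le2\bar B(\delta_D)+|\xi_D|+\omega_D+\sum_{J=D+1}^{D_{\max}}(|\xi_J|-\omega_J)_+ .$$

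The expectation of the right side is at most $2\bar B(\delta_D)+(A_D+2^DA_D^2+1)/z_0$. This has the required form.

For $D>D_{\max}$, take $C_1\ge e^2$. Then $C_1^D/z_0\ge n$, while the error is at most $\log n$. ∎

### B.4 Proof of Lemma 3.3

Write $x_i=x(t_i)$ and $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$. Its nonzero eigenvalues are those of $G/n$. Let $u_j$ be orthonormal eigenvectors of $\Sigma$ for the $\lambda_j$. Almost surely, each $x_i$ lies in their closed span. Put $\pi_j=\langle u_j,\hat\Sigma u_j\rangle$, so that $\mathbb E\pi_j=\lambda_j$.

For a concave function $f\ge0$ on $[0,1]$ with $f(0)=0$, Jensen's inequality gives $\operatorname{tr}f(\hat\Sigma)\le\sum_jf(\pi_j)$. Taking $f(u)=u\log(1+\delta/u)$ and then expectations proves $\mathbb E\bar B(\delta)\le B(\delta)$.

Taking $f(u)=-u\log u$ and using Gibbs' inequality gives

$$\bar{\mathcal E}\le\sum_j\pi_j\log\frac1{\lambda_j}=\frac1n\sum_iR_i=:\bar R,\qquad R_i=\sum_j\langle x_i,u_j\rangle^2\log\frac1{\lambda_j}.$$

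The $R_i$ are independent with mean $\mathcal E$.

The logarithm is operator concave and operator monotone, and $\mathbb E[\hat\Sigma\mid x_1]\preceq\Sigma+I/n$. So for every $\epsilon>0$,

$$-\mathbb E\bar{\mathcal E}\le\mathbb E\big\langle x_1,\log(\hat\Sigma+\epsilon I)x_1\big\rangle\le\sum_j\lambda_j\log(\lambda_j+1/n+\epsilon).$$

Letting $\epsilon\to0$ gives $\mathbb E|\bar R-\bar{\mathcal E}|=\mathcal E-\mathbb E\bar{\mathcal E}\le B(1/n)$.

It remains to bound $\mathbb E|\bar R-\mathcal E|$. For finite $K$, concavity of $\log^2$ on $[e,\infty)$ gives

$$\mathbb ER_1^2\le\sum_j\lambda_j\log^2(e/\lambda_j)\le\log^2(eK).$$

Hence $\mathbb E|\bar R-\mathcal E|\le\log(eK)/\sqrt n$.

For any $K$, split $R_i$ according to

$$\log\frac1{\lambda_j}=\log\frac1{\lambda_j+1/n}+\log\Big(1+\frac1{n\lambda_j}\Big).$$

The first part of $R_i$ lies in an interval of length $\log(n+1)$. The second is nonnegative with mean $B(1/n)$. Hence $\mathbb E|\bar R-\mathcal E|\le\log(n+1)/\sqrt n+2B(1/n)$. ∎

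### B.5 Proof of Theorem 3.5

**Lemma B.1.** *For $N,N'>0$, $g,g'\ge0$ and $0<y\le1/2$,*

$$\frac{(g+yg'/6)^3}{N+yN'}+\frac{(g'+yg/6)^3}{N'+yN}\le(1+2y^2)\left(\frac{g^3}N+\frac{g'^3}{N'}\right).$$

*Proof.* For $s,t\ge0$ and $0<\vartheta<1$, convexity gives $(s+t)^3\le s^3/\vartheta^2+t^3/(1-\vartheta)^2$. Take $\vartheta=(1+\eta)^{-1/2}$ with $0<\eta\le1$. Then $1-\vartheta\ge\eta/4$, so

$$(s+t)^3\le(1+\eta)s^3+16t^3/\eta^2 .$$

Put $a=yN'/(N+yN')$ and $b=yN/(N'+yN)$. Apply the last inequality to the first numerator with $\eta=y^2+a/2$, and to the second with $\eta=y^2+b/2$. The resulting coefficient of $g^3/N$ is

$$(1+y^2+a/2)(1-a)+\frac{16}{216}\cdot\frac{y^2b}{(y^2+b/2)^2}\ \le\ 1+y^2-\frac a2+\frac12\cdot\frac{y^2}{y^2+b}.$$

With $u=yN'/N$, we have $a=u/(1+u)$ and $b=y^2/(u+y^2)$. Hence

$$\frac{y^2}{y^2+b}=\frac{u+y^2}{1+u+y^2}\le a+y^2 .$$

So the coefficient is at most $1+2y^2$. The coefficient of $g'^3/N'$ is bounded in the same way. ∎

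*Proof of Theorem 3.5.* By averaging over private randomness, we may assume that the procedure is deterministic. By adding unused calls on new answers, we may assume that it makes exactly $m$ calls. Its decision tree then involves only finitely many answers.

Let $e_t$ be the unordered pair used in call $t$, and let $X_t$ be the reply. The pair $e_t$ is a function of $X_1,\dots,X_{t-1}$. Write $v_S=\prod_{i\in S}v_i$. A sequence of replies has probability $2^{-m}Z(\theta)$, where

$$Z(\theta)=\mathbb E_v\prod_{t=1}^m(1+\theta X_tv_{e_t}).$$

Thus $P(\theta)=\mathbb E_0[\mathbf 1_{\rm event}\,Z(\theta)]$, where under $\mathbb E_0$ the $X_t$ are independent uniform signs. This is a polynomial. Its linear coefficient vanishes because $\mathbb E_vv_{e_t}=0$. It remains to show that $\mathbb E_0|Z(\theta)|\le2$.

**The potential.** Fix a complex $\theta$ in the stated disk and put $y=1/(8\sqrt{rm})$. Then $5|\theta|^2\le y/6$. For every set $S$ of answers, define

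$$M_t(S)=\mathbb E_v\Big[v_S\prod_{s\le t}(1+\theta X_sv_{e_s})\Big],\qquad N_t(S)=\mathbb E_v\Big[v_S\prod_{s\le t}(1+yv_{e_s})\Big].$$

Both equal $\mathbf 1\{S=\emptyset\}$ at $t=0$. With $S'=S\triangle e_t$, they satisfy

$$M_t(S)=M_{t-1}(S)+\theta X_tM_{t-1}(S'),\qquad N_t(S)=N_{t-1}(S)+yN_{t-1}(S').$$

By induction, $N_t(S)\ge0$, and $N_t(S)=0$ implies $M_t(S)=0$. Also, $N_t$ is determined by $X_1,\dots,X_{t-1}$. With the convention $0/0=0$, set

$$V_t=\sum_S\frac{|M_t(S)|^6}{N_t(S)},\qquad V_0=1 .$$

**One step.** For complex $a,b$ and a uniform sign $X$,

$$\mathbb E|a+bX|^6\le(|a|^2+|b|^2)^3+12|a|^2|b|^2(|a|^2+|b|^2)\le(|a|^2+5|b|^2)^3 .$$

Condition on $X_1,\dots,X_{t-1}$ and group the sets into pairs $\{S,S'\}$. Put $g=|M_{t-1}(S)|^2$ and $g'=|M_{t-1}(S')|^2$. The conditional mean of $|M_t(S)|^6$ is at most $(g+yg'/6)^3$, and symmetrically for $S'$.

Apply Lemma B.1 with $N=N_{t-1}(S)$ and $N'=N_{t-1}(S')$. If exactly one of $N,N'$ vanishes, so does the corresponding $g$ or $g'$, and the inequality follows by taking a limit. If both vanish, the pair contributes nothing. Summing over pairs,

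$$\mathbb E_0[V_t\mid X_1,\dots,X_{t-1}]\le(1+2y^2)V_{t-1}.$$

Hence $\mathbb E_0V_m\le e^{2y^2m}\le e^{1/32}$.

**The denominator.** Fix any sequence of replies and let $\Gamma(v)=\sum_tv_{e_t}$. Each unordered pair occurs at most $2r$ times, so $\mathbb E_v\Gamma=0$ and $\mathbb E_v\Gamma^2\le2rm$. The hypercontractive inequality for polynomials of degree two in independent signs states that $\|\Gamma\|_k\le(k-1)\|\Gamma\|_2$ for $k\ge2$ (O'Donnell, 2014, Theorem 9.21). Using $k!\ge(k/e)^k$,

$$N_m(\emptyset)\le\mathbb E_ve^{y\Gamma}\le\sum_{k\ge0}\big(ey\sqrt{2rm}\big)^k=\sum_{k\ge0}\big(e\sqrt2/8\big)^k<2 .$$

This holds for every sequence of replies. Since $Z(\theta)=M_m(\emptyset)$, we get $|Z(\theta)|^6\le2V_m$. Therefore $\mathbb E_0|Z(\theta)|\le(2e^{1/32})^{1/6}<2$. ∎

### B.6 Proof of Theorem 3.6

We use the moment-matching priors of Wu and Yang (2016); see also Jiao et al. (2015). A short proof is included for completeness. Write $\varphi(u)=-u\log u$.

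**Lemma B.2.** *Let $D\ge1$ be an integer and $\eta=1/(16D^2)$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$, both with mean $\eta$ and with the same first $D$ moments, such that*

$$\int\varphi\,d\nu_1-\int\varphi\,d\nu_0\ge2\eta/5 .$$

*Proof.* Let $Q$ be a best uniform approximation of $\log$ on $[\eta,1]$ of degree at most $D$, with error $\epsilon$. The polynomial $Q(2u)-Q(u)-\log2$ is bounded by $2\epsilon$ on $[\eta,1/2]$ and equals $-\log2$ at $0$. By the extremal growth property of Chebyshev polynomials,

$$\log2\le2\epsilon\,T_D(1+8\eta)\le2\epsilon\cosh(4D\sqrt\eta)=2\epsilon\cosh1 .$$

So $\epsilon\ge1/5$. By Hahn–Banach duality, there are probability measures $\rho_0,\rho_1$ on $[\eta,1]$ with the same first $D$ moments and with $\int\log u\,d(\rho_0-\rho_1)=2\epsilon$. Let $\nu_b$ equal $(\eta/u)\rho_b(du)$ on $[\eta,1]$, and put its remaining mass at $0$. ∎

Fix a procedure and an event determined by its output. Lemma 4.1 has two consequences on the admissible range.

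- **(i)** Setting a weight $\mu_a\le\Lambda/2$ to zero changes $\Phi$ by at most $4(\mu_a/\Lambda)^2$.
- **(ii)** Suppose $\mu_a$ is drawn from one of two laws on $[0,\Lambda/2]$ with the same first $D$ moments. Then the two means of $\Phi$ differ by at most $2^{1-D}$.

**Large $K$.** Let $K\ge K_0$, a sufficiently large absolute constant. All $o(1)$ terms below refer to $K\to\infty$ and are uniform in the other parameters. Put

$$k=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad D=\lceil2\log_2k\rceil,\qquad\eta=\frac1{16D^2},$$

$$L=\min\Big\{\frac\Lambda2,\frac\gamma{4k\eta}\Big\},\qquad w=L\big(k\eta+10\sqrt{k\eta}\big).$$

We may assume $k\eta\ge100$, so $w\le2Lk\eta\le\gamma/2$.

For $b\in\{0,1\}$, draw $U_1,\dots,U_k$ independently from $\nu_b$. Since $\operatorname{Var}U_a\le\eta$, the event

$$\mathcal G=\Big\{\big|\textstyle\sum_aU_a-k\eta\big|\le10\sqrt{k\eta}\Big\}$$

has probability at least $0.99$. Conditionally on $\mathcal G$, use the model (4) with $2k$ propositions and weights

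$$\mu_a=LU_a,\qquad\mu_{k+a}=LU'\qquad(1\le a\le k),$$

where

$$U'=\frac1k\Big(\frac wL-\sum_aU_a\Big)\in\big[0,\,20\sqrt{\eta/k}\big].$$

The weights sum to $w$, so this defines a prior $\Pi_b$ on $\mathcal M_K$.

*The priors cannot be distinguished.* Extend $\Phi$ by zero outside the admissible set. By (i), deleting the last $k$ weights changes $\Phi$ by at most $kU'^2\le400\eta$. Removing the conditioning on $\mathcal G$ then changes its mean by at most $0.01$.

Next, change the laws of $U_1,\dots,U_k$ from $\nu_0$ to $\nu_1$, one at a time. At each step the other $k-1$ variables are independent with mean $\eta$. By Hoeffding's inequality, their sum exceeds $2k\eta$ with probability at most $e^{-2k\eta^2}$. Otherwise, every value of the remaining variable gives admissible weights, because $L(2k\eta+1)\le\gamma$, and (ii) applies.

So the probabilities of any output event under $\Pi_0$ and $\Pi_1$ differ by at most

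$$0.02+800\eta+k\big(2^{1-D}+e^{-2k\eta^2}\big)=0.02+o(1).\tag{9}$$

*The entropies are separated.* We have

$$\mathcal E=\varphi(1-w)-w\log L+L\Big(\sum_{a\le k}\varphi(U_a)+k\varphi(U')\Big).$$

Before conditioning, the sum over $a$ has standard deviation at most $\sqrt k$. On $\mathcal G$, $k\varphi(U')=O(\sqrt k\log k)$. Both quantities are $o(k\eta)$. By Lemma B.2, there are therefore numbers $\mathcal E_0,\mathcal E_1$ with

$$\mathcal E_1-\mathcal E_0\ge\tfrac25Lk\eta,\qquad\Pi_b\big(|\mathcal E-\mathcal E_b|<Lk\eta/10\big)=1-o(1).$$

Suppose a procedure had mean absolute error at most $Lk\eta/100$ throughout $\mathcal M_K$. By Markov's inequality, choosing the $\mathcal E_b$ nearer to its output would identify $b$ with probability at least $0.9-o(1)$ under both priors. This contradicts (9). The worst-case error is thus at least

$$\frac{Lk\eta}{100}=\frac1{100}\min\Big\{\frac{\Lambda k\eta}2,\frac\gamma4\Big\}.$$

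Since $k\eta\asymp K/\log^2K$, this is the claimed bound.

**Bounded $K$.** For $3\le K<K_0$, take two propositions and $w=\min\{\gamma,\Lambda/4\}$. Compare the weights $(w,0)$ and $(w/2,w/2)$. Their entropies differ by $w\log2$. Applying (i) to compare each with $(0,0)$ shows that the probabilities of any output event differ by at most $6(w/\Lambda)^2\le3/8$.

Under one of the two models, the error is therefore at least $(w\log2)/2$ with probability at least $5/16$. Since $K$ is bounded, this gives the claim. ∎

### B.7 Proof of Corollary 3.8

(a) For $\delta\le1$, we have $\lambda_j\log(1+\delta/\lambda_j)\le\lambda_j\log(2/\lambda_j)$, which is summable. By dominated convergence, $B(\delta)\to0$ as $\delta\to0$. Now take $D=2$ in (2).

(b) Constants here may depend on $\alpha$ and on the judge. Each term of $B(\delta)$ is increasing in $\lambda_j$ and is at most $\delta$. For $\delta\le1$ and $J=\delta^{-1/\alpha}$,

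$$B(\delta)\le J\delta+\sum_{j>J}j^{-\alpha}\log\big(1+(j/J)^\alpha\big)\lesssim\delta^{1-1/\alpha}.$$

In (2), take $D=\lfloor\log n/(4\alpha\log C_1)\rfloor$. Since $z_0\asymp\sqrt n$, the first term is $O((\sqrt n\log^2n)^{-(1-1/\alpha)})$. The other terms are of smaller order. This proves the upper bound.

For the lower bound, put $\delta=1/(m^{1/4}\log^2m)$ and $K=\lfloor c_1\delta^{-1/\alpha}\rfloor$, where $c_1>0$ is a small constant. For large $m$, we have $K\ge K_0$ and $(\log m)/(8\alpha)\le\log K\le\log m$. The models of Appendix B.6 then have

$$w\le CK\delta\le Cc_1^\alpha K^{1-\alpha},$$

with $C$ independent of $c_1$. For $2\le j\le K$, their eigenvalues satisfy

$$\lambda_j\le\frac w{j-1}\le2Cc_1^\alpha j^{-\alpha}.$$

For small $c_1$, these models belong to the stated class. Appendix B.6 gives them a worst-case error of order at least $K\delta\asymp\delta^{1-1/\alpha}$. ∎
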